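# Lossless Sketching for Federated LoRA: When Low-Rank Clients Can Train a High-Rank Adapter

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank adaptation (LoRA) often has to train an adapter of rank $r$ with clients that can only run adapters of rank $k<r$. Existing guarantees for such clients concern a sketched surrogate of the loss, or contain a truncation error that does not vanish. We determine when this gap can be closed. The deciding quantity is the number $\tau$ of vectors on which an adapter acts in one example. Over real-analytic networks, the losses at rank $k$ determine those at rank $r$ if and only if $k\ge\min\{r,\tau\}$. In this range, and under a holomorphy assumption, an explicit complex sketch makes the sketched objective *identical* to the original one, which can then be trained at the rate $O(1/\sqrt{NT})$ with $N$ clients and $T$ rounds. A row-wise variant does the same for every context length, with as many complex parameters as a rank-$k$ adapter has real ones. For feed-forward networks we also construct real sketches with signed weights, with which rank-one clients train any smooth network at a rate exponent arbitrarily close to $1/2$. Finally, we find the minimax error of strongly convex training for every profile of client ranks, up to logarithms. For equal ranks and gradients of smoothness $s$, it is $(NT)^{-s/(s+r-k)}$.

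## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen weight matrix by adding a product $BA$ of rank $r$. In federated learning, each client can afford only some rank $k_i$, which may be far below the rank that the task needs. Federated sketching LoRA (FSLoRA; Fang et al., 2025) handles this by keeping $B$ and $A$ on the server and letting client $i$ run $BSA$, where $S$ is a random matrix of rank $k_i$ with $\mathbb E S=I$. In its experiments, accuracy improves when the global rank grows and the client ranks stay fixed.

**Challenges.** The convergence theorem for FSLoRA concerns the average loss of the sketched models $BSA$, whereas the model that is deployed is $BA$. The two objectives can have very different minimizers. Moreover, no client ever evaluates the deployed model, and a general smooth function is not determined by its values on low-rank matrices. It is therefore unclear whether *any* method lets low-rank clients train the high-rank model that the server wants.

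### 1.1 Contributions

A network loss is not a general function of an adapter $W$. On one example it depends only on $WX$, where the $\tau$ columns of $X$ are the inputs to the adapted layer. We use this structure to design sketches that require no knowledge of $X$, of the data, or of the surrounding layers.

- **A sharp threshold.** We give a distribution of rank-$k$ complex sketches under which the FSLoRA objective equals the original objective for holomorphic networks whenever $k\ge\min\{r,\tau\}$. Below this threshold no sketch has that property (Theorem 4.3).
- **Every context length.** Applying the same distribution row by row removes the condition on $\tau$ and keeps the client's parameter count. The resulting method has no error floor on any real-analytic network, including softmax transformers (Corollary 4.4).
- **Ordinary clients of rank one.** For feed-forward networks of any depth, including ReLU networks, a real sketch with signed weights recovers the loss at rank $r$ to any accuracy. For smooth networks it gives nearly the exponent of uncompressed federated training (Theorem 4.5).
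- **The price of rank heterogeneity.** We prove upper and lower bounds that match up to logarithms for every rank profile. The lower bound holds for all adaptive algorithms with real queries (Theorem 4.6).

### 1.2 Related Works

**Federated LoRA with heterogeneous ranks:** HeteroLoRA (Cho et al., 2024) and FlexLoRA (Bai et al., 2024) send truncated adapters to weak clients. The recent analyses of SeFoRA (Xia et al., 2026) and FedPA-LoRA (Jeon et al., 2026) both contain a rank-truncation term. FLoRA (Wang et al., 2024), Fed-PLoRA (Zhang et al., 2026) and FedRCA (Chen et al., 2026) avoid truncation by folding the global update into each client's base weights, so their clients do run the high-rank model. We study the setting of Fang et al. (2025), in which the base is never modified.

**Training with compressed models:** Gradient descent with compressed iterates (Khaled and Richtárik, 2019) and independent subnetwork training (Shulgin and Richtárik, 2024) converge in general to a neighborhood of the optimum. Demidovich et al. (2025) adopt the sketched objective as the goal and bound its distance from the original. For matrix factorization the difference is the dropout regularizer (Cavazza et al., 2018; Mianjy et al., 2018).

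**Reproducing formulas and extrapolation:** Our tools have classical sources. The complex sketch turns the Cauchy–Szegő formula (Rudin, 1980) and its matrix analogue (Hua, 1963) into a probability distribution. Stefanski (1989) used imaginary noise to remove bias in measurement-error models, and Cook and Stefanski (1994) extrapolated from added real noise. Our real sketch combines such extrapolation with the projection-slice idea of tomography. Indeed, the loss $\mathbb E\,\phi(Wx;x)$ is an integral over the graph of $W$, a transform of the kind studied by John (1938). Generating adapter directions from a seed follows NOLA (Koohpayegani et al., 2024). We are not aware of earlier versions of the threshold, the two sketches, or the minimax rate.

## 2 Problem Background

### 2.1 LoRA-based Federated Fine-tuning

Let $\theta=(B_j,A_j)_{j\le J}$ collect $J$ adapters, with $B_j\in\mathbb R^{m\times r}$ and $A_j\in\mathbb R^{r\times n}$. On a sample $\xi$, the network computes

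$$
X_j=g_j(Y_1,\dots,Y_{j-1};\xi)\in\mathbb R^{n\times\tau},\qquad Y_j=B_jA_jX_j,\qquad \ell(\theta,\xi)=g_{J+1}(Y_1,\dots,Y_J;\xi). \tag{1}
$$

The maps $g_j$ contain the frozen weights and all nonlinearities. For a transformer, $\tau$ is the context length. We call a network *feed-forward* if $\tau=1$; residual connections and normalization are allowed.

Client $i$ has loss $f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}\ell(\theta,\xi)$ and rank $1\le k_i\le r$. The goal is to minimize $f=\frac1N\sum_i f_i$. We assume no similarity between the distributions $\mathcal D_i$.

Given $r\times r$ matrices $S_j$, write $\mathcal S\theta=(B_j,S_jA_j)_j$. If $S_j=U_jV_j$ has rank at most $k$, a client can evaluate $\ell(\mathcal S\theta,\xi)$ from the rank-$k$ factors $B_jU_j$ and $V_jA_j$. FSLoRA minimizes

$$
f^{\mathcal S}(\theta)=\frac1N\sum_{i=1}^N\mathbb E\, f_i(\mathcal S_i\theta),
$$

where the sketch of client $i$ keeps $k_i$ random coordinates and multiplies them by $r/k_i$.

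### 2.2 Isn't an Unbiased Sketch Enough?

Take $m=n=r$ and $f=\|BA-I\|_F^2$, which is linear regression with isotropic inputs. Let $S$ have any real distribution with finite second moment, rank at most $k$, and mean $I$. Put $Z=BSA$.

At a stationary point of $f^{\mathcal S}$, differentiating along a rescaling of $B$ gives $\mathbb E\|Z\|_F^2=\mathbb E\operatorname{tr}Z$. Since $(\operatorname{tr}Z)^2\le k\|Z\|_F^2$, we obtain $\operatorname{tr}(BA)=\mathbb E\operatorname{tr}Z\le k$. Hence

$$f\ge (r-k)^2/r,\qquad\text{whereas } f(0)=r\text{ and }\min f=0 .$$

At $k=r/8$, every stationary point retains more than three quarters of the initial loss. No fixed choice of importance weights changes this. We therefore allow either complex entries or signed aggregation weights.

## 3 Lossless Sketching

### 3.1 Our Formulation

A *weighted sketch* is a random pair $(w,\mathcal S)$, where the server multiplies the client's reply by the scalar $w$. It is *lossless* if $\mathbb E[w\,\ell(\mathcal S\theta,\xi)]=\ell(\theta,\xi)$ for every sample $\xi$. Clients with $k_i=r$ always use $w=1$ and $S=I$.

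Our first sketch is complex and has $w=1$.

**Definition 3.1 (Phase sketch).** A *phase block* of size $b$ and order $\tau$ is the identity if $b\le\tau$. Otherwise it is

$$S=3b\tau\, UQU^*,$$

where $U$ consists of the first $\tau$ columns of a Haar unitary $b\times b$ matrix. The unitary $\tau\times\tau$ matrix $Q$ is independent of $U$, and its density with respect to Haar measure is

$$p(Q)=2\operatorname{Re}\Big[\det\big(I-Q^*/(3b\tau)\big)^{-b}\Big]-1 .$$

For $\tau\le k\le r$, the law $\mathcal P(r,k,\tau)$ is that of a block-diagonal $r\times r$ matrix with $\lfloor k/\tau\rfloor$ independent phase blocks whose sizes differ by at most one.

Such a matrix has rank at most $k$ and operator norm at most $3\tau\lceil r/\lfloor k/\tau\rfloor\rceil$. For $\tau=1$ this bound is $3\lceil r/k\rceil$. It is optimal up to a constant, because $\mathbb ES=I$ forces $\mathbb E\|S\|_{\rm op}\ge r/k$.

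We use the phase sketch in two modes.

- **Rank mode.** The matrices $S_j$ are independent with law $\mathcal P(r,k_i,\tau)$. The client runs complex adapters of rank $k_i$.
- **Row mode.** Each row of $B_j$ and each column of $A_j$, viewed as a vector of length $r$, is multiplied by its own independent matrix from $\mathcal P(r,k_i,1)$. A block sends its part of that vector to a multiple of a random unit vector, which the client regenerates from a seed. The client therefore stores and exchanges $k_i(m+n)$ complex numbers per adapter. The adapter that it evaluates need not have low rank.

In either mode, $\mathcal S_i$ denotes the resulting linear map on $\theta$, and $\rho_i\ge1$ denotes the above bound on its norm.

Our second sketch is real and is designed for $\tau=1$.

**Definition 3.2 (Tomographic sketch).** Fix $k<r$, an integer $s\ge1$ and $\epsilon\in(0,\frac12]$. With probability $\frac12$, let $(w,S)=(2,0)$. Otherwise draw, independently,

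- a uniformly random orthogonal projection $P$ of rank $k$,
- two standard Gaussian $r\times r$ matrices $\Gamma,\Gamma'$,
- a uniform bit $z\in\{0,1\}$,
- a scale $t\in[\epsilon^{2s+2},\epsilon^{-2s}]$ with $\log t$ uniform,

and set

$$
S=P\Big(zI+\sqrt t\,\Gamma+\frac{\sqrt t}{\epsilon}\,\Gamma'(I-P)\Big),\qquad
w=4\Lambda(2z-1)\sum_{M=r+s}^{r+2s-1}c_M\,q_M(\Gamma).
$$

Here $\Lambda=(4s+2)\log(1/\epsilon)$ and

$$q_M(\Gamma)=\frac{(-1)^M}{(M-1)!}\,\partial_a^M\Big[a^{-r^2/2}e^{(1-1/a)\|\Gamma\|_F^2/2}\Big]_{a=1}.$$

The numbers $c_M$ solve the $s$ linear equations

$$
\mathbb E[\kappa(u)u^j]=\mathbf 1\{j=0\}\quad(0\le j<s),\qquad \kappa(u)=\sum_M c_M(1+u)^{-M}, \tag{2}
$$

where $\epsilon^2u\sim\mathrm{Beta}(\frac{r-k}2,\frac k2)$.

**Intuition:** In a phase block of order one, the error orthogonal to the input has a uniformly random phase, and holomorphic functions average such errors away. The density $p$ corrects the remaining error along the input.

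The tomographic sketch uses the fact that $P$ is accurate on inputs close to its range. The term containing $\Gamma'$ converts the distance of an input from that range into noise. The signed weights cancel the contribution of inputs for which this noise is large. The server thus selects the samples on which its sketch is accurate without seeing any of them.

### 3.2 Reproducing Properties

The two lemmas below are proved in Appendices A.2 and A.3, where we also check that both definitions make sense.

**Lemma 3.3 (Exact reproduction).** Let $S_1,S_2,\dots$ be finitely many independent phase blocks of order $\tau$ and norm at most $\rho$. Let $\Phi$ be holomorphic near the product of the closed operator-norm balls of radius $\rho$. Suppose that for every index $a$ and all real values of the other arguments, there is a real orthogonal projection $\Pi$ of rank at most $\tau$ such that replacing a real $a$-th argument $S$ by $S\Pi$ does not change $\Phi$. Then

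$$\mathbb E\,\Phi(S_1,S_2,\dots)=\Phi(I,I,\dots).$$

For a function $\psi$, let $\|\psi\|_{s,a}$ be the largest Lipschitz constant of $\psi,D\psi,\dots,D^{s-1}\psi$ on the ball of radius $a$ about the origin.

**Lemma 3.4 (Approximate reproduction).** Let $(w,S)$ be a tomographic sketch. Let $\psi$ be a bounded measurable scalar or vector function on $\mathbb R^r$, and put $\mathcal T\psi(x)=\mathbb E[w\,\psi(Sx)]$. There is $C=C(r,s)$ such that, for all $x$,

1. $\mathbb Ew^2\le C\epsilon^{-2(r-k)}\log^2(1/\epsilon)$;
2. $\|\mathcal T\psi(x)\|\le C\sup_{\|y\|\le2\|x\|}\|\psi(y)\|+C\epsilon^s\|\psi\|_\infty$;
3. $\|\mathcal T\psi(x)-\psi(x)\|\le C\epsilon^s\big(\|\psi\|_\infty+(1+\|x\|)^s\|\psi\|_{s,2\|x\|}\big)$.

### 3.3 Algorithm

With the phase sketch, the client returns the complex derivative of its loss with respect to the numbers that it received. By the chain rule, the server can then form

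$$\hat g_i=\operatorname{Re}\big[\mathcal S_i^\top\nabla\ell(\mathcal S_i\theta,\xi)\big]. \tag{3}$$

With the tomographic sketch, a forward pass is enough. The server draws an independent sketch for each adapter and lets $w$ be the product of their weights. For $s\ge2$, let $b_0,\dots,b_{s-1}$ satisfy $\sum_a b_a h(a)=h'(0)$ for all polynomials $h$ of degree below $s$. The server draws $a\in\{0,\dots,s-1\}$ and a coordinate vector $e$ uniformly, and forms

$$\hat g_i=\frac{s\,b_a\dim\theta}{\epsilon}\;w\,\ell\big(\mathcal S_i(\theta+a\epsilon e),\xi\big)\,e. \tag{4}$$

Let $\mathcal C$ be a closed convex set on which $f$ is $L$-smooth.

> **Algorithm 1.** Start at $\theta^0\in\mathcal C$ and divide the $T$ rounds into $K$ stages. In stage $j=0,\dots,K-1$:
>
> 1. **Sketching.** In each of $\lfloor T/K\rfloor$ rounds, send every client a fresh, independent sketch of $\theta^j$.
> 2. **Local evaluation.** Each client evaluates it on a fresh sample and replies.
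> 3. **Aggregation.** Let $\hat g$ be the average of the $\hat g_i$ over clients and rounds, and set $\theta^{j+1}=\operatorname{Proj}_{\mathcal C}(\theta^j-\hat g/(2L))$.
>
> Return $\hat\theta$, drawn uniformly from $\theta^0,\dots,\theta^{K-1}$.

## 4 Analysis

**Notations:** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\tilde O$ hides logarithms. Except in Theorem 4.6, we take $\mathcal C=\{\|\theta\|\le R\}$, and all samples belong to one fixed finite set. Implicit constants may depend on the network, this set, $R$, $r$ and $s$, but not on $N$, $T$ or $\epsilon$.

Let $\mathcal F_0>0$ be an upper bound on $f(\theta^0)-\min_{\mathcal C}f$. We measure stationarity of the *original* objective by

$$\mathcal G(\theta)=3L\Big(\theta-\operatorname{Proj}_{\mathcal C}\big(\theta-\nabla f(\theta)/(3L)\big)\Big),$$

which equals $\nabla f(\theta)$ when the projection is inactive.

The next two assumptions are alternatives, one for each sketch.

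**Assumption 4.1.** Each $\ell(\cdot,\xi)$ extends holomorphically to a neighborhood of the complex ball of radius $R\max_i\rho_i$, and $\|\nabla\ell\|\le G$ on this ball.

**Assumption 4.2.** The network is feed-forward and its loss is bounded. The maps $g_j(\cdot\,;\xi)$ and their derivatives up to order $s-1$ are locally Lipschitz.

Assumption 4.1 holds for every $R$ if the network is built from entire functions, such as GELU, linear attention and the squared loss. With softmax or normalization it holds for small $R$, and Corollary 4.4 treats larger $R$.

Assumption 4.2 covers ReLU with $s=1$, and smooth activations with every $s$. An unbounded loss can be clipped smoothly at a high level without changing $f$ on $\mathcal C$.

**Theorem 4.3 (Lossless sketching and its threshold).**

(a) Under Assumption 4.1, the phase sketch satisfies

$$f^{\mathcal S}=f\quad\text{on }\mathcal C.$$

This holds in rank mode if every $k_i\ge\min\{r,\tau\}$, and in row mode for all $k_i\ge1$ and all $\tau$.

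(b) In both cases, Algorithm 1 with (3) and a suitable $K$ satisfies

$$
\mathbb E\|\mathcal G(\hat\theta)\|^2\le18\,\bar\rho\, G\sqrt{\frac{L\mathcal F_0}{NT}}+\frac{6L\mathcal F_0}{T}+\frac{12\bar\rho^2G^2}{NT},\qquad \bar\rho^2=\frac1N\sum_i\rho_i^2 .
$$

(c) If $k<\min\{r,\tau\}$, there is a polynomial network for which no weighted sketch $BSA$ of rank at most $k$, real or complex, is lossless.

**Corollary 4.4 (Real-analytic networks).** Suppose only that each $\ell(\cdot,\xi)$ is real-analytic on the parameter space.

(a) If $k\ge\min\{r,\tau\}$, two such client losses that agree on all real adapters of rank at most $k$ agree everywhere. This fails for $k<\min\{r,\tau\}$.

(b) In both cases of Theorem 4.3(a), and for every $R$, Algorithm 1 with a rescaled and weighted phase sketch achieves $\mathbb E\|\mathcal G(\hat\theta)\|^2=O((NT)^{-c}+1/T)$. The exponent $c>0$ is independent of $N$ and $T$.

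**Theorem 4.5 (Real clients of any rank).** Under Assumption 4.2, the tomographic sketch satisfies

$$\big|\mathbb E[w\,\ell(\mathcal S_i\theta,\xi)]-\ell(\theta,\xi)\big|=O(\epsilon^s)$$

for all $k_i\ge1$ and all $\xi$, uniformly on bounded sets of $\theta$. If $s\ge2$ and $d_*=J(r-\min_ik_i)$, then Algorithm 1 with (4) and suitable $\epsilon,K$ satisfies

$$
\mathbb E\|\mathcal G(\hat\theta)\|^2=\tilde O\Big((NT)^{-\frac{s-1}{2s-1+d_*}}\Big)+O(1/T).
$$

For an infinitely differentiable network, the exponent can be made arbitrarily close to $\frac12$ even if every client has rank one. The choice $r=\min\{m,n\}$ is allowed, so this includes full fine-tuning of the adapted layers.

To see whether the rank deficit must enter the exponent, we turn to a class in which the optimal error can be determined. Take one adapter $W\in\mathbb R^{r\times r}$, that is, $B=W$ and $A=I$. Let

$$F_i(W)=\mathbb E_{\xi\sim\mathcal D_i}\,\phi(Wx_\xi;\xi),\qquad F=\frac1N\sum_iF_i .$$

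The class consists of all distributions and losses such that

- $\|x_\xi\|\le1$ and $\phi(\cdot\,;\xi)$ is convex;
- $\|\nabla\phi\|_\infty\le1$ and $\|\nabla\phi\|_{s,\infty}\le1$;
- $F$ is $\mu$-strongly convex on $\mathcal C=\{\|W\|_{\rm op}\le2\}$.

In each round, the server sends client $i$ any real matrix $Z$ of rank at most $k_i$. It receives $\nabla F_i(Z)$ with independent $\mathcal N(0,\sigma^2)$ noise in each entry. Let $\mathcal E$ be the minimax value of $\mathbb EF(\hat W)-\min_{\mathcal C}F$ over all adaptive randomized algorithms that output $\hat W\in\mathcal C$ after $T$ rounds.

**Theorem 4.6 (Minimax price of rank heterogeneity).** Let $s\ge1$, $\sigma>0$ and $0<\mu\le\mu_0(r,s)$, where $\mu_0$ is a positive constant. Let $N_k$ be the number of clients of rank $k$, and put

$$
\mathcal R=\sum_{k:\,N_k>0}\Big(\frac{N_k}{N}\Big)^2(N_kT)^{-\frac{s}{s+r-k}} .
$$

There are $c,C>0$, depending only on $r,s,\mu,\sigma$, such that for $T\ge C\log(2NT)$,

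$$c\,\mathcal R\;\le\;\mathcal E\;\le\;C\,\mathcal R\log^3(2NT).$$

**Technical highlights:** Theorem 4.3 rests on a coincidence between two families of representations. A function of $SX$ involves only Young diagrams with at most $\tau$ rows, and matrices of rank $k$ detect exactly the diagrams with at most $k$ rows.

In Theorem 4.5, the weights have size about $\epsilon^{-(r-k)}$, so one might expect each layer to amplify the errors of the next. Part 2 of Lemma 3.4 prevents this: after averaging, the sketch acts as an operator of bounded norm.

**Discussion:** In the bound of Fang et al. (2025), client ranks affect only constants such as $\frac1N\sum_i r/k_i$. Theorem 4.6 shows that, on the original objective and at finite smoothness, they affect the exponent.

Each missing rank acts like one dimension in a nonparametric problem. Full-rank clients give the classical rate $1/(NT)$, and with Lipschitz gradients a deficit of one gives $1/\sqrt{NT}$. The weakest group of clients eventually dominates the error, but the error tends to zero for every profile. Under Assumption 4.1, complex arithmetic moves the cost back into the constant.

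## 5 Conclusion

Low-rank clients can train a high-rank adapter on its own loss without changing their base model. The threshold for a lossless sketch of rank $k$ is $\min\{r,\tau\}$, and row-wise sketching removes it when the constraint is the number of client parameters. For feed-forward networks, real clients of rank one suffice. In the strongly convex case, Theorem 4.6 gives the cost of every rank profile up to logarithms.

## Limitations

This work is theoretical and reports no experiments. Algorithm 1 takes no local steps. The bound $G$ is taken over a complex ball and can be much larger than its real counterpart, and the exponent in Corollary 4.4(b) can be very small. Row mode saves memory and communication but performs the arithmetic of a rank-$r$ adapter.

The tomographic sketch uses queries of large norm, and its constants grow quickly with $r$, $s$ and $J$. We prove optimality for one adapter with strongly convex loss and Gaussian gradient noise. We do not claim that the exponent in Theorem 4.5 is optimal.

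## Appendix A: Proof of the Theoretical Results

### A.1 Preliminaries

We use three standard facts. For the first two see Goodman and Wallach (2009) and Macdonald (1995). The third is Lemma 2.6 of Tsybakov (2009).

**(F1)** For each partition $\lambda$ with at most $b$ rows, there is a multiplicative, matrix-valued polynomial map $\pi_\lambda$ on $\mathbb C^{b\times b}$ that restricts to an irreducible representation of $U(b)$. The entries of these maps span all polynomials on $\mathbb C^{b\times b}$. The trace $\chi_\lambda=\operatorname{tr}\pi_\lambda$ is the Schur polynomial of the nonzero eigenvalues. It is homogeneous of degree $|\lambda|$, and it vanishes if $\lambda$ has more rows than there are nonzero eigenvalues.

**(F2)** The $\chi_\lambda$ with at most $\tau$ rows are orthonormal under Haar measure on $U(\tau)$. For $Q\in U(\tau)$, $b\ge\tau$ and $\rho>1$, the Cauchy identity gives a uniformly convergent expansion over these $\lambda$:

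$$\det(I-Q^*/\rho)^{-b}=\sum_\lambda\chi_\lambda(I_b)\,\rho^{-|\lambda|}\,\overline{\chi_\lambda(Q)}.$$

**(F3)** Any two probability measures satisfy $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_+\|\mathbb P_-))$.

The next lemma is a routine analysis of inexact projected gradient descent, in the style of Ghadimi et al. (2016).

**Lemma A.1.** Suppose that, at every point of $\mathcal C$, the one-round estimate $\frac1N\sum_i\hat g_i$ has bias at most $\delta$ and variance at most $V$.

(a) With $K=\min\{T,\lceil\sqrt{L\mathcal F_0T/V}\rceil\}$,

$$\mathbb E\|\mathcal G(\hat\theta)\|^2\le6\delta^2+18\sqrt{L\mathcal F_0V/T}+(6L\mathcal F_0+12V)/T.$$

(b) If $f$ is $\mu$-strongly convex on $\mathcal C$, then for every $K\le T$,

$$\mathbb Ef(\theta^K)-\min_{\mathcal C}f\le\Big(1-\frac{\mu}{3L}\Big)^K\mathcal F_0+\frac3\mu\Big(\delta^2+\frac{2KV}T\Big).$$

*Proof.* Consider one stage, from $\theta$ to $\theta^+$, and put $e=\hat g-\nabla f(\theta)$. Then $\mathbb E\|e\|^2\le\delta^2+2KV/T$. Smoothness and Young's inequality give

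$$f(\theta^+)\le f(\theta)+\langle\hat g,\theta^+-\theta\rangle+L\|\theta^+-\theta\|^2+\|e\|^2/(2L).$$

The point $\theta^+$ minimizes the sum of the two middle terms over $\mathcal C$. Replacing it by any $v\in\mathcal C$ and using Young's inequality again gives

$$f(\theta^+)\le f(\theta)+\langle\nabla f(\theta),v-\theta\rangle+\tfrac{3L}2\|v-\theta\|^2+\|e\|^2/L .$$

For (a), take $v=\theta-\mathcal G(\theta)/(3L)$. The projection inequality gives $\langle\nabla f(\theta),v-\theta\rangle\le-3L\|v-\theta\|^2$, so

$$f(\theta^+)\le f(\theta)-\|\mathcal G(\theta)\|^2/(6L)+\|e\|^2/L.$$

Summing over the stages bounds $\mathbb E\|\mathcal G(\hat\theta)\|^2$ by $6L\mathcal F_0/K+6\delta^2+12KV/T$. Now substitute $K$.

For (b), take $v=\theta+\frac{\mu}{3L}(\theta^*-\theta)$, where $\theta^*$ minimizes $f$ on $\mathcal C$. Strong convexity gives

$$f(\theta^+)-f(\theta^*)\le\Big(1-\frac\mu{3L}\Big)\big(f(\theta)-f(\theta^*)\big)+\|e\|^2/L,$$

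and we iterate. ∎

### A.2 Proof of Lemma 3.3

**The density.** Let $b>\tau$, $\rho_b=3b\tau$ and $D(Q)=\det(I-Q^*/\rho_b)^{-b}$. As a power series in the eigenvalues of $Q^*$, the function $D$ has nonnegative coefficients and constant term one. Bernoulli's inequality therefore gives

$$|D-1|\le(1-1/\rho_b)^{-b\tau}-1\le\tfrac12 ,$$

so $p=D+(\overline D-1)\ge0$.

Let $\lambda$ have at most $\tau$ rows. The function $(\overline D-1)\chi_\lambda$ is a series of homogeneous polynomials in $Q$ of positive degree. Its Haar integral vanishes, by invariance under $Q\mapsto e^{i\alpha}Q$. Thus (F2) gives

$$\int\chi_\lambda(\rho_bQ)\,p(Q)\,dQ=\chi_\lambda(I_b). \tag{5}$$

The empty partition shows that $p$ is a probability density.

**One block.** The law of $S=\rho_bUQU^*$ is invariant under unitary conjugation. By Schur's lemma, $\mathbb E\pi_\lambda(S)$ is a multiple of the identity. The nonzero eigenvalues of $S$ are those of $\rho_bQ$, so (5) determines this multiple:

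$$\mathbb E\,\pi_\lambda(S)=\pi_\lambda(I)\qquad\text{if $\lambda$ has at most $\tau$ rows.} \tag{6}$$

Let $\Phi$ be a polynomial with $\Phi(S)=\Phi(S\Pi)$. By (F1), there are matrices $M_\lambda$ such that

$$\Phi(S)=\Phi(S\Pi)=\sum_\lambda\operatorname{tr}\big(M_\lambda\pi_\lambda(S)\pi_\lambda(\Pi)\big).$$

If $\lambda$ has more than $\tau$ rows, then $\pi_\lambda(\Pi)$ is idempotent with trace zero, so it vanishes. Applying (6) to the remaining terms gives $\mathbb E\Phi(S)=\Phi(I)$.

If $\Phi$ is holomorphic, its expansion in homogeneous polynomials converges uniformly on the closed ball. Each term inherits the invariance for real $S$, and hence for complex $S$. So again $\mathbb E\Phi(S)=\Phi(I)$. Blocks with $b\le\tau$ equal $I$ and need no argument.

**Several blocks.** For a fixed index $a$, the difference

$$\mathbb E_{S_a}\Phi(\dots,S_a,\dots)-\Phi(\dots,I,\dots)$$

is holomorphic in the other arguments. It vanishes when they are real, so it vanishes identically. By independence, we can replace the blocks by $I$ one at a time. ∎

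### A.3 Proof of Lemma 3.4

Write $d=r-k$. All constants depend only on $r$ and $s$.

**Step 1: the coefficients.** Let $0\le a\le s$ and $M\ge r+s$. We claim that, as $\epsilon\to0$,

$$
\epsilon^{-d}\,\mathbb E\big[u^a(1+u)^{-M}\big]\longrightarrow \frac1{\mathrm B(d/2,k/2)}\int_0^\infty u^{a+d/2-1}(1+u)^{-M}\,du . \tag{7}
$$

On the event $\epsilon^2u\le\frac12$, this follows by dominated convergence from the Beta density. The complementary event contributes at most $\epsilon^{-d}(2\epsilon^2)^r$, which tends to zero.

Thus the matrix of the system (2), multiplied by $\epsilon^{-d}$, extends continuously to $\epsilon\in[0,\frac12]$. It is invertible on this whole interval. Indeed, a vector in its kernel would give

$$\kappa(u)=h(u)(1+u)^{-(r+2s-1)},\qquad \deg h<s,$$

orthogonal to all polynomials of degree below $s$ under a positive density on an interval. Testing against $h$ forces $h=0$.

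By compactness, the inverse matrix is bounded. Hence $|c_M|\le C\epsilon^{-d}$, which proves part 1 because $q_M$ is a polynomial. Together with (7), it also gives

$$\sum_M|c_M|\,\mathbb E\big[(1+u)^{-M}(1+u^{s/2})\big]\le C. \tag{8}$$

**Step 2: an exact formula for $\mathcal T$.** Since $\mathbb Ew=1$, the case $x=0$ is immediate. Otherwise we rescale the argument of $\psi$ and assume that $\|x\|=1$. Put

$$\beta=\|(I-P)x\|^2\sim\mathrm{Beta}(\tfrac d2,\tfrac k2),\qquad u=\beta/\epsilon^2.$$

For fixed $P$ and $y\sim\mathcal N(0,I_r)$, define

$$h_z(v)=\mathbb E_y\,\psi\big(P(zx+\sqrt v\,y)\big),\qquad h=h_1-h_0 .$$

These functions are smooth for $v>0$.

The bracket in the definition of $q_M$ is the likelihood ratio that changes the variance of the entries of $\Gamma$ from $1$ to $a$. Under that change, the mean of $\psi(Sx)$ given $P,t,z$ is $h_z(t(a+u))$. Differentiating $M$ times at $a=1$ gives

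$$\mathbb E[q_M(\Gamma)\psi(Sx)\mid P,t,z]=\frac{(-t)^M}{(M-1)!}\,h_z^{(M)}\big(t(1+u)\big).$$

Now define

$$H_M(v)=\sum_{j<M}\frac{(-v)^j}{j!}h^{(j)}(v),\qquad\text{so that}\qquad H_M'(v)=\frac{(-v)^{M-1}}{(M-1)!}h^{(M)}(v).$$

Average over $z$ and integrate against the law $dt/(\Lambda t)$ of $t$, substituting $v=t(1+u)$. This yields

$$
\mathcal T\psi(x)=\psi(0)+\sum_Mc_M\,\mathbb E_P\Big[(1+u)^{-M}\big(H_M(v_0)-H_M(v_1)\big)\Big], \tag{9}
$$

where

$$v_0=\epsilon^{2s+2}(1+u)\le2\epsilon^{2s},\qquad v_1=\epsilon^{-2s}(1+u)\ge\epsilon^{-2s}.$$

**Step 3: the endpoints.** Differentiating the density of $\mathcal N(0,vI_r)$ in $v$ shows that

$$H_M(v)=\int\nu_M(y)\Big[\psi\big(P(x+\sqrt v\,y)\big)-\psi(\sqrt v\,Py)\Big]dy,$$

where $\nu_M$ is a fixed polynomial times the standard Gaussian density, and $\int\nu_M=1$.

For $v=v_1$, shift $y$ by $x/\sqrt{v_1}$ in the first term. This gives

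$$\|H_M(v_1)\|\le\|\psi\|_\infty\,\|\nabla\nu_M\|_{L^1}\,v_1^{-1/2}\le C\epsilon^s\|\psi\|_\infty.$$

For $v=v_0$, both arguments of $\psi$ lie in the ball of radius $2$ unless $\sqrt{v_0}\|y\|>1$. By Markov's inequality, the latter region has $|\nu_M|$-mass at most $C\epsilon^s$. Therefore

$$\|H_M(v_0)\|\le C\sup_{\|y\|\le2}\|\psi(y)\|+C\epsilon^s\|\psi\|_\infty,$$

$$\|H_M(v_0)-\psi(Px)+\psi(0)\|\le C\epsilon^s\big(\|\psi\|_\infty+\|\psi\|_{s,2}\big).$$

The first bound, together with (8), (9) and the bound at $v_1$, proves part 2. The second bound, together with $\mathbb E\kappa(u)=1$, gives in the same way

$$\big\|\mathcal T\psi(x)-\mathbb E[\kappa(u)\psi(Px)]\big\|\le C\epsilon^s\big(\|\psi\|_\infty+\|\psi\|_{s,2}\big). \tag{10}$$

**Step 4: cancellation of Taylor terms.** We have

$$Px-x=-\beta x+\sqrt{\beta(1-\beta)}\;\omega,$$

where, given $\beta$, the vector $\omega$ is uniform on the unit sphere of $x^\perp$. Expand $\psi(Px)$ about $x$ to order $s-1$.

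Averaging over $\omega$ removes its odd powers. The term of degree $j\ge1$ then becomes a polynomial in $\beta$ of degree at most $j$ with no constant term. By (2), its product with $\kappa(u)$ has mean zero.

Since $\|Px-x\|^2=\epsilon^2u$, the Taylor remainder is at most $C\epsilon^su^{s/2}\|\psi\|_{s,2}$. By (8),

$$\big\|\mathbb E[\kappa(u)\psi(Px)]-\psi(x)\big\|\le C\epsilon^s\|\psi\|_{s,2}.$$

Combining this with (10) proves part 3. ∎

### A.4 Proof of Theorem 4.3

(a) Fix $\theta\in\mathcal C$ and $\xi$, and regard $\ell(\mathcal S_i\theta,\xi)$ as a function $\Phi$ of all the phase blocks. It is holomorphic on the required set by Assumption 4.1. Fix real values for all blocks but one.

In rank mode, suppose that the remaining block belongs to adapter $j$. By (1), $X_j$ does not depend on it. The block enters only through its product with a fixed real submatrix of $A_jX_j$ with $\tau$ columns. Take $\Pi$ to be the projection onto their span.

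In row mode, the block enters only through its product with one fixed real vector. Take $\Pi$ to be the projection onto the span of that vector.

In both cases Lemma 3.3 gives $\mathbb E\,\ell(\mathcal S_i\theta,\xi)=\ell(\theta,\xi)$.

(b) Differentiating this identity gives

$$\mathbb E\big[\mathcal S_i^\top\nabla\ell(\mathcal S_i\theta,\xi)\big]=\nabla\ell(\theta,\xi). \tag{11}$$

So (3) is unbiased, and its norm is at most $\rho_iG$. The clients are independent, and Lemma A.1(a) applies with $\delta=0$ and $V=\bar\rho^2G^2/N$.

(c) Take one adapter with $m=n=r$ and $B=A=I$. Let $X\in\mathbb R^{r\times\tau}$ have $I_{k+1}$ in its upper left corner and zeros elsewhere. Let the loss be the leading $(k+1)\times(k+1)$ minor of $Y$. It equals one for $Y=X$. It equals zero for $Y=SX$ whenever $\operatorname{rank}S\le k$. ∎

### A.5 Proof of Corollary 4.4

A real-analytic loss is holomorphic near the origin, so Theorem 4.3(a) applies on a small ball.

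(a) Let $\Delta$ be the difference of the two losses, and let $\rho$ bound the norm of the phase sketch. For small real $\theta$, the function

$$(U_j,V_j)_j\longmapsto\Delta\big((B_j,U_jV_jA_j)_j\big)$$

is holomorphic on the matrices $U_j\in\mathbb C^{r\times k}$, $V_j\in\mathbb C^{k\times r}$ of operator norm below $2\rho$. It vanishes at real points, hence everywhere on this domain.

Every phase sketch in rank mode factors in this way, so $\Delta(\theta)=\mathbb E\Delta(\mathcal S\theta)=0$ near the origin. By analyticity, $\Delta$ vanishes everywhere. For $k<\min\{r,\tau\}$, compare the loss of Theorem 4.3(c) with the zero loss.

(b) The losses are holomorphic, with bounded gradients, on a complex neighborhood of $\mathcal C$. Choose an open rectangle $\Omega\supset[0,1]$ so thin that $\Omega\cdot\mathcal C$ lies in this neighborhood. Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=0$, and let $z_1=\varphi^{-1}(1)$.

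Fix $z_0>0$ so small that Assumption 4.1 holds with the radius $R\max_{|z|=z_0}|\varphi(z)|$ in place of $R$. By the identity theorem, (11) holds for complex parameters within that radius. Draw $z$ uniformly from the circle $|z|=z_0$ and use

$$\hat g_i=\operatorname{Re}\Big[\sum_{j<n_0}(z_1/z)^j\;\mathcal S_i^\top\nabla\ell\big(\varphi(z)\mathcal S_i\theta,\xi\big)\Big].$$

Consider the bounded holomorphic function $z\mapsto\nabla f_i(\varphi(z)\theta)$ on the unit disc. Its value at $z_1$ is $\nabla f_i(\theta)$. By (11) and Cauchy's formula, $\mathbb E\hat g_i$ is the real part of its Taylor polynomial of degree $n_0-1$, evaluated at $z_1$.

Cauchy's estimates bound the bias by $O(|z_1|^{n_0})$, and $\|\hat g_i\|=O(z_0^{-n_0})$. Choose $n_0$ with $z_0^{-n_0}\asymp(NT)^{1/4}$ and apply Lemma A.1(a). ∎

### A.6 Proof of Theorem 4.5

Fix $\xi$, a client with $k_i<r$, and $\theta$ in a bounded set. Let $\Phi_j(Y_1,\dots,Y_j)$ be the loss when the first $j$ adapter outputs are prescribed and the later adapters are exact. Let $\Psi_j(Y_1,\dots,Y_j)$ be the corresponding weighted expected loss when the later adapters are sketched.

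Then $\Psi_J=\Phi_J$. With $x_j=A_jg_j(Y_{<j};\xi)$, we have

$$\Phi_{j-1}(Y_{<j})=\Phi_j(Y_{<j},B_jx_j),\qquad \Psi_{j-1}(Y_{<j})=\mathcal T\big[\Psi_j(Y_{<j},B_j\,\cdot\,)\big](x_j).$$

The functions $\Phi_j$ are bounded and have locally Lipschitz derivatives up to order $s-1$. By part 2 of Lemma 3.4, the functions $\Psi_j$ are bounded uniformly in $\epsilon$.

We show by downward induction that $\Psi_j-\Phi_j=O(\epsilon^s)$ on every bounded set. Write

$$
\Psi_{j-1}-\Phi_{j-1}=\mathcal T\big[(\Psi_j-\Phi_j)(Y_{<j},B_j\,\cdot\,)\big](x_j)+\Big(\mathcal T\big[\Phi_j(Y_{<j},B_j\,\cdot\,)\big](x_j)-\Phi_j(Y_{<j},B_jx_j)\Big).
$$

If $Y_{<j}$ ranges over a bounded set, so does $x_j$. The first term is then $O(\epsilon^s)$ by part 2 and the induction hypothesis. The second term is $O(\epsilon^s)$ by part 3. The case $j=0$ is the first claim of the theorem.

For $s\ge2$, Taylor's theorem gives

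$$\epsilon^{-1}\sum_ab_af_i(\theta+a\epsilon e)=\langle\nabla f_i(\theta),e\rangle+O(\epsilon^{s-1}).$$

So (4) has bias $\delta=O(\epsilon^{s-1})$. Part 1 of Lemma 3.4, independence and the boundedness of the loss give $V=\tilde O(\epsilon^{-2d_*-2}/N)$. Apply Lemma A.1(a) with

$$\epsilon=\tfrac12(NT)^{-1/(2(2s-1+d_*))}.$$

Both $\delta^2$ and $\sqrt{V/T}$ are then of the stated order. ∎

### A.7 Proof of Theorem 4.6

Every $F$ in the class is $1$-Lipschitz and $1$-smooth. For $N_k>0$, put

$$\epsilon_k=\tfrac12(N_kT)^{-1/(2(s+r-k))}.$$

**Upper bound.** At the iterate $W$, the server draws a tomographic sketch with parameters $s$ and $\epsilon_k$ for each client of rank $k<r$. It queries $WS$ and lets $\hat g_i$ be $w$ times the reply. Clients of rank $r$ are queried at $W$.

The mean of $\hat g_i$ is $\mathbb E_\xi[\mathcal T\psi_\xi(x_\xi)\,x_\xi^\top]$, where $\psi_\xi(y)=\nabla\phi(Wy;\xi)$. The true gradient is $\mathbb E_\xi[\psi_\xi(x_\xi)\,x_\xi^\top]$. Lemma 3.4 therefore gives

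$$\delta^2\le C\Big(\sum_k\frac{N_k}N\epsilon_k^s\Big)^2\le C\mathcal R,$$

$$\frac VT\le\frac{C\log^2(2NT)}{N^2T}\sum_kN_k\,\epsilon_k^{-2(r-k)}\le C\mathcal R\log^2(2NT).$$

Apply Lemma A.1(b) with $L=1$ and $K=\lceil(3/\mu)\log(2NT)\rceil$, and output the last iterate. The first term of that bound is at most $C/(NT)\le C\mathcal R$. The second is at most $C\mathcal R\log^3(2NT)$.

**Lower bound.** Fix $k$ with $N_k>0$ and write $\epsilon=\epsilon_k$. We construct two instances that have separated minimizers and are hard to distinguish.

*The instances.* For every client, let $x$ be uniform in the unit ball of $\mathbb R^r$, so that $\mathbb Exx^\top=I/(r+2)$. Let $\eta$ be smooth and supported in the unit ball, with $\nabla\eta(0)=e_1$. Define

$$\phi_0(y;x)=c_0\sqrt{1+\|y-x\|^2},\qquad \phi_\pm(y;x)=\phi_0(y;x)\pm c_1\epsilon^{s+1}x_1\,\eta\Big(\frac{y-x}\epsilon\Big).$$

In instance $\pm$, clients of rank $k$ have loss $\phi_\pm$ and all others have loss $\phi_0$. Call the global objectives $F_\pm$.

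The derivatives of the perturbation of orders $1,\dots,s+1$ are at most $Cc_1$. The function $\phi_0$ is convex, and its Hessian is at least $(c_0/32)I$ where $\|y-x\|\le3$. Choose first $c_0$ and then $c_1$ small, depending only on $r$ and $s$.

Then all the losses satisfy the derivative bounds and are convex, with Hessian at least $(c_0/64)I$ where $\|y-x\|\le3$. For $W\in\mathcal C$ we have $\|Wx-x\|\le3$. Thus both instances belong to the class whenever

$$\mu\le\mu_0:=\frac{c_0}{64(r+2)}.$$

*Separation.* Direct differentiation gives

$$\nabla F_\pm(I)=\pm\gamma\,e_1e_1^\top,\qquad\gamma=\frac{N_k}N\cdot\frac{c_1\epsilon^s}{r+2}.$$

A unit gradient step from $I$ stays in $\mathcal C$, so $\min_{\mathcal C}F_\pm\le F_\pm(I)-\gamma^2/2$. The perturbations cancel in $F_++F_-$, which is therefore minimized at $I$. Consequently,

$$\big(F_+(W)-\min_{\mathcal C}F_+\big)+\big(F_-(W)-\min_{\mathcal C}F_-\big)\ge\gamma^2\qquad\text{for all }W\in\mathcal C. \tag{12}$$

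*Indistinguishability.* Let $Z$ have rank at most $k$. The perturbation affects the gradient at $Z$ only through inputs with $\|Zx-x\|\le\epsilon$. These inputs lie within distance $\epsilon$ of the range of $Z$, so they have probability at most $C\epsilon^{r-k}$.

Hence the mean replies of a rank-$k$ client in the two instances differ by at most $C\epsilon^{s+r-k}$, whatever the norm of $Z$. The other clients have the same reply distributions in both instances. By the chain rule for relative entropy, the laws $\mathbb P_\pm$ of the whole interaction satisfy

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{C\,N_kT\,\epsilon^{2(s+r-k)}}{\sigma^2}\le\frac C{\sigma^2}.$$

By (12) and (F3), the expected errors on the two instances sum to at least $\frac12\gamma^2e^{-C/\sigma^2}$. Therefore

$$\mathcal E\ge c\Big(\frac{N_k}N\Big)^2(N_kT)^{-\frac s{s+r-k}} .$$

This holds for every $k$ with $N_k>0$, and $\mathcal R$ is a sum of at most $r$ such terms. ∎
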